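# Univariate Function Selection in Sparse Additive Models with Bounded Memory: Rates, Adaptation, and an Unavoidable Estimation–Selection Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sparse additive model (SpAM), the coefficients kept by an optimal truncation estimator can be insufficient for optimal variable selection [Liu, 2025]. We show that this gap persists for arbitrary summaries computed in one pass. For $n$ observations and $m$ bits of memory, we determine the minimax separation rate up to constants, over every ellipsoid, for both FDR + FNR control and exact support recovery.

Suppose that $s$ of the $p$ components are active with Sobolev smoothness $\alpha$, and that $\log p\ll n^{1/(2\alpha+1)}\lesssim p/s$. Then optimal estimation takes order $p\log n$ bits, while optimal FDR + FNR control takes $(n/\log^{2\alpha+1}(p/s))^{2/(4\alpha+1)}$ times as many. With the memory that suffices for estimation, no procedure can select below the estimation rate. Adapting to unknown componentwise smoothness costs a further factor $\log n$ in memory.

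## 1 Introduction

The SpAM writes a function of $p$ covariates as $f(x)=\sum_{j=1}^p f_j(x_j)$, with at most $s$ nonzero terms. We observe $n$ independent copies of the Gaussian white noise model

$$dY^{(t)}_x=f(x)\,dx+dB^{(t)}_x,\qquad x\in[0,1]^p,\quad t=1,\dots,n. \tag{1}$$

Their average is the usual model with noise variance $1/n$. For that model, Liu [2025] found the signal strength needed to recover $S_f=\{j:f_j\ne0\}$. Theorem 7 of that paper shows that a selector can miss this rate if it sees only the leading coefficients used for optimal estimation. Its Appendix A proposes extending the obstruction to selectors computed from any rate-optimal estimator.

Such an extension needs a further restriction. An estimator can round one coefficient to a multiple of $1/n$ and write an optimal selector's answer in the lower digits, without changing its rate. We therefore restrict how much a procedure may remember as the observations arrive, and leave it free to choose what to remember.

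### 1.1 Related work

**Selection in SpAM.** Ingster and Stepanova [2014] and Butucea and Stepanova [2017] obtained asymptotic selection boundaries. Liu [2025] gave non-asymptotic rates for general ellipsoids. The estimation rate is due to Raskutti et al. [2012]. These results allow unlimited memory.

**Inference with limited resources.** Shamir [2014], Steinhardt and Duchi [2015] and Braverman et al. [2016] showed that locating sparse scalar signals has a memory or communication cost roughly linear in the dimension. Diakonikolas et al. [2019] studied streaming tests of discrete distributions, and Quan and Lin [2024] studied one-pass function estimation. For one function, Liu et al. [2019] analyzed how many random projections a kernel test needs, and Szabó et al. [2023] found testing rates for non-interactive distributed protocols.

Recent streaming lower bounds concern scalar means [Wu et al., 2026] and planted structures [Garg et al., 2026]. The latter work allows several passes and, like ours, plants a signal in one of $p$ groups of coordinates. When every observation carries the signal, its general bound is of order $p/n$ bits. The separation sought here requires bounds that exceed $p$ by a power of $n$.

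**Ideas from earlier work.** Our selector combines random projection tests [Szabó et al., 2023] with elimination in stages [Haupt et al., 2011, Malloy and Nowak, 2014]. Our estimator uses a version of successive halving [Karnin et al., 2013]. The lower bound borrows three ideas:

- charging memory separately at each time scale [Braverman et al., 2020, Braverman and Zamir, 2025];
- bounding a testing divergence by what has been learned about the alternative [Acharya et al., 2022];
- varying the exponent of a norm over time, as in proofs of hypercontractivity [Gross, 1975].

### 1.2 Main contributions and organization

We address the following question:

*How much must a procedure remember to select optimally in a SpAM, and is it more than it must remember to estimate optimally?*

There are three results.

1. **Minimax separation rates.** We give matching bounds for $m$-bit selectors, including all logarithmic factors. The price of limited memory contains no $\log p$, and exact recovery multiplies it by $\log(es)$ in bits.
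2. **Minimax adaptation.** Unknown componentwise smoothness replaces $m$ by $m/\log n$, even when adaptation is free with unlimited memory.
3. **Estimation versus selection.** We determine the memory needed for each task and obtain a polynomial gap valid for all one-pass procedures.

Section 2 sets up the problem. Sections 3–5 present these results in order. Limitations and proofs are in the appendices.

### 1.3 Notation

We write $[p]=\{1,\dots,p\}$, and use $\vee$ and $\wedge$ for maximum and minimum. Logarithms are natural. Entropy, mutual information and Kullback–Leibler divergence are denoted by $H$, $I$ and $\mathrm{KL}$. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $n,p,s,m$. The constants $c,C$ may change between occurrences.

## 2 Preliminary and problem setup

### 2.1 Function settings

Expand each centered $f_j$ in an orthonormal basis, with coefficient vector $\theta_j=(\theta_{ij})_{i\ge1}$. We call $\theta_j$ the $j$-th column of $\Theta$. Model (1) becomes

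$$X^{(t)}_{ij}=\theta_{ij}+\xi^{(t)}_{ij},\qquad \xi^{(t)}_{ij}\ \text{independent }N(0,1).$$

Given $1=\mu_1\ge\mu_2\ge\dots\ge0$, let $\mathcal E=\{\theta:\sum_i\theta_i^2/\mu_i\le1\}$, where $\mu_i=0$ forces $\theta_i=0$. The class $\mathcal F_s$ consists of parameters with at most $s$ nonzero columns, all in $\mathcal E$. In $\mathcal F_s(r^2)$, each nonzero column also satisfies $\|\theta_j\|^2\ge r^2$. In $\mathcal F_{=s}(r^2)$, there are exactly $s$ such columns.

### 2.2 Problem setup

**Definition 1 ($m$-bit procedure).** Let $U$ be a random seed independent of the data. Starting from a fixed $M_0$, the procedure computes states

$$M_t=F_t(M_{t-1},X^{(t)},U),\qquad t=1,\dots,n,$$

in a set of at most $2^m$ elements. It outputs a function of $(M_n,U)$. The maps are arbitrary measurable functions.

We treat two selection problems together, attaching a pair $(L,\beta)$ to each.

- **Sparse multiple testing.** Here $L=\log(p/s)$ and $\beta=1$. The maximal risk is
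$$\sup_{f\in\mathcal F_{=s}(r^2)}\mathbf E_f\left(\frac{|\hat S\setminus S_f|}{1\vee|\hat S|}+\frac{|S_f\setminus\hat S|}{s}\right).$$
- **Support recovery.** Here $L=\log p$ and $\beta=\log(es)$. The maximal risk is $\sup_{f\in\mathcal F_s(r^2)}\mathbf P_f(\hat S\ne S_f)$.

With unlimited memory, Liu [2025] gives the separation rate

$$\epsilon^2(\infty)=\frac Ln+\max_{k\ge1}\left(\mu_k\wedge\frac{\sqrt{kL}}n\right).$$

A natural way to save memory is to project the first $k$ coefficients of each column onto $d$ random directions, with $L\le d\le k$. This replaces $\sqrt{kL}$ by $k\sqrt{L/d}$. Section 3 shows that a better use of the same memory replaces this last $L$ by $\beta$, and that no further improvement is possible.

## 3 Main result: optimal selection with $m$ bits

Define

$$w=\frac{m}{\beta p\log n},\qquad \psi(w)=\frac1w\vee\frac1{\sqrt w},$$

and

$$\epsilon^2(m)=\frac Ln+\max_{k\ge1}\left(\mu_k\wedge\frac{\sqrt{kL}+k\,\psi(w)}{n}\right). \tag{2}$$

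**Sketch-and-eliminate selector.** The selector keeps running sums of a few random projections of each column. It periodically discards columns whose sums look like noise and gives their memory to the survivors. When $w<1$, groups of columns take turns using the memory. Appendix B gives the schedule.

**Theorem 1 (Upper bound).** *For every $\delta\in(0,1)$ there is $C_\delta$ with the following property in both problems. If $p/s\ge3$, $m\ge C_\delta sL\log n$ and $r^2\ge C_\delta\,\epsilon^2(m)$, then some $m$-bit selector has maximal risk at most $\delta$.*

Merely storing the answer takes order $s\log(p/s)$ bits. The condition on $m$ exceeds this by logarithmic factors, and it holds automatically when $w\ge1$ and $p/s$ is large.

**Theorem 2 (Lower bound).** *For all $\delta,\gamma\in(0,1)$ there are $c,C>0$, depending only on $(\delta,\gamma)$, with the following property in both problems. If $n\wedge(p/s)\ge C$ and*

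$$0<r^2\le c\,\epsilon^2(m)\wedge n^{-\gamma},$$

*then every $m$-bit selector has maximal risk at least $1-\delta$.*

Thus (2) is the minimax separation rate whenever it is polynomially small in $n$ and the other conditions of the two theorems hold.

**Corollary 1.** *Under these conditions, the rate takes the following forms.*

- ***Sobolev.*** *If $\mu_k=k^{-2\alpha}$, then*
$$\epsilon^2(m)\asymp\frac Ln+\left(\frac L{n^2}\right)^{\frac{2\alpha}{4\alpha+1}}+\left(\frac{\psi(w)}n\right)^{\frac{2\alpha}{2\alpha+1}}. \tag{3}$$
- ***Finite dimension.*** *If $\mu_k=\mathbf 1(k\le D)$, then $\epsilon^2(m)\asymp\{L+\sqrt{DL}+D\psi(w)\}/n$.*
- ***Sparse normal means.*** *If $D=1$, this reduces to $\epsilon^2(m)\asymp L/n+\beta p\log n/(nm)$.*

These formulas follow by balancing the two arguments of the minimum in (2).

**Remark 1 (Two regimes).** The function $\psi$ changes form at $w=1$. Above this point, every column can be monitored throughout the stream, and memory improves the resolution of its sketch. Below it, memory determines how long each column can be monitored.

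**Remark 2 (Testing and recovery).** If $s=p^a$ with $0<a<1$, the two problems have the same unrestricted rate. Their memory terms in (2) nevertheless agree only if recovery receives order $\log p$ times as many bits. A false positive can be removed at a later stage, whereas a discarded active column is lost. Recovery must therefore keep each column's miss probability below $1/s$ from the start.

## 4 Adaptation to the smoothness

Write $\epsilon_\alpha^2(m)$ for (2) with $\mu_k=k^{-2\alpha}$, and fix $0<\alpha_0<\alpha_1$. We now allow each nonzero $f_j$ to have its own unknown smoothness $\alpha_j\in[\alpha_0,\alpha_1]$. It must lie in the corresponding ellipsoid and satisfy $\|f_j\|^2\ge r^2(\alpha_j)$. Maximal risks are taken over this larger class, with the same sparsity conditions as before.

**Theorem 3 (Upper bound for adaptation).** *Let $n\wedge(p/s)\ge3$, $L\ge\log\log n$ and $m\ge C_\delta sL\log^2n$. If $r^2(\alpha)\ge C_\delta\,\epsilon_\alpha^2(m/\log n)$ for all $\alpha$, then some $m$-bit selector has maximal risk at most $\delta$.*

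**Theorem 4 (Lower bound for adaptation).** *Let $\delta,\gamma\in(0,1)$ and suppose $\psi(w/\log n)\le n^{1-\gamma}$. There are $c,C>0$, depending only on $(\delta,\gamma,\alpha_0,\alpha_1)$, with the following property. If $n\wedge(p/s)\ge C$ and*

$$r^2(\alpha)\le c\left(\frac{\psi(w/\log n)}n\right)^{\frac{2\alpha}{2\alpha+1}}\quad\text{for all }\alpha\in[\alpha_0,\alpha_1],$$

*then every $m$-bit selector has maximal risk at least $1-\delta$.*

With unlimited memory, the price of adaptation found by Liu [2025] disappears once $L\gtrsim\log\log n$. With bounded memory, a factor $\log n$ remains, because the memory must be shared among that many frequency bands.

## 5 Discussion: the memory needed for estimation and selection

Let $K_e=\min\{k:\mu_k\le k/n\}$. The unrestricted minimax estimation risk has order $s\{K_e+\log(ep/s)\}/n$ [Raskutti et al., 2012; Liu, 2025, equation (4)]. The truncation estimator stores $pK_e$ coefficients, but far fewer are needed.

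**Theorem 5 (Optimal estimation with little memory).** *If $n\ge C$ and $\log p\le n$, there is an estimator using $C(p+sK_e)\log n$ bits such that*

$$\sup_{f\in\mathcal F_s}\mathbf E_f\|\hat f-f\|^2\le C\,\frac{s\{K_e+\log(ep/s)\}}n.$$

Say that a task has *memory complexity* $m_*$ if its unrestricted minimax rate is attainable, up to a constant, with $O(m_*)$ bits but not with $o(m_*)$ bits. For selection, we fix any risk level $\delta\in(0,1)$.

**Theorem 6 (The gap).** *Let $\mu_k=k^{-2\alpha}$ with $\alpha>0$ fixed. Suppose that $n\to\infty$, $\log p=o(n^{1/(2\alpha+1)})$ and $s\,n^{1/(2\alpha+1)}=O(p)$.*

1. *Estimation has memory complexity $p\log n$.*
2. *Each selection problem has memory complexity*
$$\beta\,p\log n\cdot\left(\frac n{L^{2\alpha+1}}\right)^{\frac2{4\alpha+1}}.$$
3. *If $m\asymp p\log n$, the minimax separation rate is $(\beta/n)^{2\alpha/(2\alpha+1)}$.*

For example, take $\alpha=1$ and $p$ polynomial in $n$. Optimal selection then needs $n^{2/5}$ times as much memory as optimal estimation, up to logarithms.

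For multiple testing, part 3 gives exactly the estimation rate $n^{-2\alpha/(2\alpha+1)}$ of one component. This is the barrier that Liu [2025] found for recovery from the first $K_e$ coefficients. It holds for every one-pass procedure whose memory has the order needed for optimal estimation.

## A Limitations and future directions

**The observation model.** We count only the memory carried between observations. The seed and the computation within an update are free. We do not treat several passes or streams of regression pairs. Asymptotic equivalence of experiments need not preserve memory, so regression requires a separate argument.

**The parameter range.** Theorem 2 requires $r^2\le n^{-\gamma}$, which supplies order $\log n$ usable time scales. Theorem 4 lets the smoothness vary between components. If many active components share one smoothness, learning it from a few of them may reduce the cost.

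## B Proof of Theorem 1

### B.1 A test based on a sketch

Consider $T\le n$ observations $X^{(t)}\sim N(\theta,I_K)$, with $K\le n^2$ and $\|\theta\|\le\sqrt n$. Using the seed, let $\Phi$ consist of $d$ rows of a Haar orthogonal matrix. Given $\Phi$,

$$Z=T^{-1/2}\sum_t\Phi X^{(t)}\sim N(\sqrt T\,\Phi\theta,I_d).$$

To store this sum, clip each coordinate of each summand to $[-n,n]$ and round it to a multiple of $n^{-2}$. Each of the $d$ *counters* then takes $O(\log n)$ bits. Call the resulting normalized vector $\tilde Z$. A union bound over the clipping events gives, for $n\ge C$,

$$\mathbf P(\|\tilde Z-Z\|>1)\le e^{-n^2/4}. \tag{4}$$

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $z\ge1$, $\varrho\le1$ and $T\varrho^2\ge C_0(\sqrt{Kz}+z)$. There is a test using*

$$d=K\wedge\left\lceil C_0z\left(1\vee\frac K{T\varrho^2}\right)^2\right\rceil$$

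*counters that $\theta=0$ passes with probability at most $e^{-z}$, and that any $\theta$ with $\|\theta\|\ge\varrho$ fails with probability at most $e^{-z}$.*

*Proof.* The assumptions imply $n\ge C_0z$, so the probability in (4) is at most $e^{-z'}$, where $z'=z+2$. Declare a pass if $\|\tilde Z\|\ge\sqrt d+\sqrt{2z'}+1$. The null bound follows from Lemma 3(a).

Suppose $\|\theta\|\ge\varrho$. By Lemma 3(b), the noncentrality $\zeta=T\|\Phi\theta\|^2$ is at least $Td\varrho^2/(2K)$, except with probability $e^{-z'}$. For either value of $d$ in the minimum, this gives $\zeta\ge(\sqrt{C_0}/4)(\sqrt{dz}+z)$. By Lemma 3(a), outside another event of probability $e^{-z'}$,

$$\|Z\|^2\ge d+\zeta/2-2\sqrt{dz'}-4z'\ge(\sqrt d+\sqrt{2z'}+2)^2$$

when $C_0$ is large. The total failure probability is at most $3e^{-z'}\le e^{-z}$. ∎

### B.2 Elimination in stages

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. Let $x\ge1$, $y=2\{x+\log(p/s)\}$, $w>0$ and $\varrho\le1$, and suppose*

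$$n\varrho^2\ge C_1\{y+\sqrt{Ky}+K\psi(w)\}.$$

*There is a selector using $C(xpw+sy)\log n$ bits such that, whenever $\Theta$ has at most $s$ nonzero columns, all of norm at most one:*

- *each zero column is selected with probability at most $e^{-y}$;*
- *each column with $\sum_{i\le K}\theta_{ij}^2\ge\varrho^2$ is missed with probability at most $Ce^{-x}$.*

*Proof.* **Case A: $K\ge y$.** Divide the columns into $G=\lceil1/w\rceil$ groups of size at most $p'=\lceil p/G\rceil$. Process the groups consecutively, giving each $n'=\lfloor n/(2G)\rfloor$ observations. With $\bar w=w\vee1$, the assumptions give

$$n'\varrho^2\ge\frac{C_1}8\left(\sqrt{Ky}\vee\frac K{\sqrt{\bar w}}\right). \tag{5}$$

Put $z_\ell=2^{\ell+1}x$, and let $\ell_*\ge0$ be the first index with $z_\ell\ge y$. Then $z_{\ell_*}\le2y$. For $0\le\ell\le\ell_*$, set

$$\tau_\ell=\frac{2^{-\ell/2}+2^{-(\ell_*-\ell)/2}}7,\qquad T_\ell=\lfloor n'\tau_\ell\rfloor.$$

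These lengths sum to at most $n'$. At stage $\ell$, apply Lemma 1 with $(T,z)=(T_\ell,z_\ell)$ to the first $K$ coefficients of each surviving column, and discard those that fail.

By (5), $T_\ell\varrho^2\ge cC_1\sqrt{Kz_\ell}$. Since $z_\ell\le2K$, Lemma 1 applies for large $C_1$. Its number of counters satisfies

$$d_\ell\lesssim\bar wz_\ell/\tau_\ell^2\lesssim\bar w\,(4^\ell x\wedge y).$$

Abandon a group if more than $s+p'e^{-z_\ell/2}$ columns survive stage $\ell$. Add the final survivors of each remaining group to an output list. If this list would exceed $2s$ entries, output the empty set.

A selected zero column must pass the last test, which has probability at most $e^{-y}$. By Markov's inequality, a given group is abandoned at stage $\ell$ with probability at most $e^{-z_\ell/2}$. The output list overflows with probability at most $pe^{-y}/s\le e^{-x}$. Hence the miss probability is at most

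$$e^{-x}+\sum_\ell(e^{-z_\ell}+e^{-z_\ell/2})\le Ce^{-x}.$$

Since $4^\ell e^{-z_{\ell-1}/2}$ is bounded, every stage uses $O(\bar w(sy+p'x))$ counters. For $w\le1$, this is $O(sy+xpw)$ because $p'\le pw+1$. For $w>1$, the same bound follows from $sy\le3px$. The list of survivors takes $p'$ bits, and the output list takes $O(s\log(ep/s))$ bits. Both fit within the stated budget.

**Case B: $K<y$.** Concatenate the first $K$ coefficients of $g=\lceil y/K\rceil$ columns at a time. Pad the last bundle with noise from the seed. There are $\lceil p/g\rceil$ bundles, each of dimension $K_1=gK\in[y,2y]$ and with mean of norm at most $\sqrt g\le\sqrt n$. At most $s$ have nonzero mean.

Run Case A on the bundles with the same $x,y,s$ and with $w_1=gw\wedge1$. Its signal requirement holds after enlarging $C_1$, because

$$K_1\psi(w_1)\le K\psi(w)+2y.$$

As $w_1\le1$, this takes $O(x\lceil p/g\rceil w_1+sy)=O(xpw+sy)$ counters.

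Case A uses only half of the stream. On the other half, apply Lemma 1 with $z=y$ to each column in the at most $2s$ selected bundles. This takes at most $2sgK\le4sy$ counters and gives both error bounds. ∎

### B.3 Conclusion

We may assume $r^2\le1$, since otherwise no nonzero column is allowed. Write $\epsilon^2=\epsilon^2(m)$ and let $K=\max\{k:\mu_k>\epsilon^2\}$. By (2), $K$ is finite and

$$\sqrt{KL}+K\psi(w)\le n\epsilon^2.$$

The energy of a column beyond coordinate $K$ is at most $\mu_{K+1}\le r^2/2$.

Apply Proposition 1 with $\varrho^2=r^2/2$, with $x=\beta+\log(C/\delta)$, and with $w/C'_\delta$ in place of $w$. In both problems, $y$ is at most a $\delta$-dependent multiple of $L$. Also $\psi(w/C'_\delta)\le C'_\delta\psi(w)$. Choosing first $C'_\delta$ and then $C_\delta$ large therefore meets the memory budget and the signal requirement. We obtain

$$\mathbf E|\hat S\triangle S_f|\le Cse^{-x}+pe^{-y}\le\frac\delta4\,se^{-\beta}.$$

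For recovery, this bounds the error probability by $\delta$. For testing, use

$$\frac{|\hat S\setminus S_f|}{1\vee|\hat S|}+\frac{|S_f\setminus\hat S|}s\le\frac{4|\hat S\triangle S_f|}s. \tag{6}$$

To see (6), note that its left side is at most two, and that $|\hat S|\ge s/2$ whenever $|\hat S\triangle S_f|\le s/2$. ∎

## C Proof of Theorem 2

The main step is the following bound. Its divergence has the null law as first argument. This direction controls small miss probabilities and will produce the factor $\log(es)$.

**Proposition 2.** *Let $\gamma\in(0,1)$ and $n\ge n_\gamma$. Consider $q$ disjoint sets of coordinates, called cells, of sizes $K_1,\dots,K_q$. Let $\Theta^0$ vanish on every cell, and let $\lambda>0$ satisfy $\lambda K_j/n\le n^{-\gamma}$ for all $j$.*

*For an $m$-bit procedure, let $Q$ be the law of $(U,M_n)$ under $\Theta^0$. Let $P_j$ be its law when the mean on cell $j$ is instead drawn once, uniformly from the sphere of squared radius $\lambda K_j/n$. Then*

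$$\frac1q\sum_{j=1}^q\mathrm{KL}(Q\|P_j)\le C_\gamma(\lambda\wedge\lambda^2)\frac m{q\log n}+Cn^{-\gamma/2}.$$

It suffices to prove this for each fixed value of $U$. In C.1–C.4, all expectations and information quantities are computed under $\Theta^0$.

### C.1 Choosing a time scale

Extend the stream to times $-n,\dots,2n$ by independent observations that the procedure ignores. Thus $M_t=M_0$ for $t\le0$ and $M_t=M_n$ for $t\ge n$. Put $J=\lfloor(\gamma/2)\log_2n\rfloor$.

For $t\in[2n]$, let $A_{t,0}=\{t\}$ and $A_{t,k}=(t-2^k,t-2^{k-1}]$ for $1\le k\le J$. Define

$$\Delta_{t,k}=I\big(X^{A_{t,k}};M_t\mid X^{\le t-2^k}\big)=I\big(X^{A_{t,k}};M_t,X^{\le t-2^k}\big),$$

where the equality uses independence of the observations. By the chain rule,

$$\sum_{k=0}^J\Delta_{t,k}\le H(M_t)\le m.$$

For a set $A$ of times, let $W_A$ be $|A|^{-1/2}\sum_{u\in A}X^{(u)}$ restricted to the union of the cells. This is a standard Gaussian vector. If $k\le b\le J$, then $M_{t-2^b}$ is a function of $X^{\le t-2^k}$. Lemma 4 therefore gives

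$$\mathbf E\big\|\mathbf E[W_{A_{t,k}}\mid M_{t-2^b},M_t]\big\|^2\le2\Delta_{t,k}.$$

Now $W_{(t-2^b,t]}=\sum_{k\le b}(|A_{t,k}|/2^b)^{1/2}W_{A_{t,k}}$. The triangle and Cauchy–Schwarz inequalities yield

$$\mathbf E\big\|\mathbf E[W_{(t-2^b,t]}\mid M_{t-2^b},M_t]\big\|^2\le7\sum_{k\le b}2^{(k-b)/2}\Delta_{t,k}.$$

Summed over $b\in[J]$ and $t\in[2n]$, the right side is at most $48nm$. Hence there are a length $B=2^b\le n^{\gamma/2}$ and a residue class modulo $B$ whose terms sum to at most $48nm/(BJ)$.

Let $t_0\le0<t_1<\dots<t_N$ be consecutive members of that class, with $t_N$ the first one at least $n$. Then $NB\le3n$. Write $Y_i=M_{t_i}$, and let $W_{i,j}$ be the part of $W_{(t_{i-1},t_i]}$ in cell $j$. We have

$$\sum_{i,j}\mathbf E\big\|\mathbf E[W_{i,j}\mid Y_{i-1},Y_i]\big\|^2\le\frac{48nm}{BJ},\qquad\sum_jI(W_{i,j};Y_{i-1},Y_i)\le m. \tag{7}$$

The second bound follows from Lemma 4, since the $W_{i,j}$ are independent of one another and of $Y_{i-1}$.

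### C.2 Likelihood ratios for one block

Fix a cell and temporarily omit its index. Set

$$v=B\lambda/n,\qquad\rho^2=Kv\le n^{-\gamma/2},\qquad\text{so that }Nv\le3\lambda.$$

Let $\pi$ be uniform on the sphere of radius $\rho$ in $\mathbb R^K$. If the cell has mean $h/\sqrt B$, the likelihood ratio of block $i$ is $e_h(W_i)=\exp(\langle h,W_i\rangle-\rho^2/2)$. The transition from $Y_{i-1}$ to $Y_i$ therefore has likelihood ratio

$$\ell_i(h)=\mathbf E[e_h(W_i)\mid Y_{i-1},Y_i]=\mathbf E[e_h(W_i)\mid Y_0,\dots,Y_i].$$

Write $\mathbf E_i$ for expectation given $Y_0,\dots,Y_{i-1}$. Then $\mathbf E_i\ell_i(h)=1$. Define

$$\varphi_i(h)=\{\mathbf E_i(\ell_i(h)-1)^2\}^{1/2},\qquad a=\sum_{i=1}^N\mathbf E\int\varphi_i^2\,d\pi.$$

Each $\varphi_i$ is 2-Lipschitz on the sphere, because

$$|\varphi_i(h)-\varphi_i(h')|^2\le\mathbf E(e_h-e_{h'})^2=2(e^{\rho^2}-e^{\langle h,h'\rangle})\le e^{\rho^2}\|h-h'\|^2.$$

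Restoring the cell index, we claim that

$$\sum_ja_j\le C_\gamma\frac{\lambda m}{\log n}+qn^{-2}. \tag{8}$$

Write $e_h(W_i)-1=\langle h,W_i\rangle+R_h$. Since $\int hh^\top d\pi=vI_K$, the squared conditional expectations of the linear terms contribute at most $48\lambda m/J$ in total, by (7).

The remainder $R_h$ is a centered function of the standard normal variable $Z_h=\langle h,W_i\rangle/\rho$. For large $n$, it is bounded by $5\rho^2\log^2n$ on $\{|Z_h|\le\log n\}$. Its second moment on the complement is at most $n^{-5}$. Center the two parts separately and apply Pinsker's inequality to the bounded part. This gives

$$\mathbf E\big(\mathbf E[R_h\mid Y_{i-1},Y_i]\big)^2\le C\rho^4\log^4n\cdot I(Z_h;Y_{i-1},Y_i)+2n^{-5}.$$

Apply Lemma 4 to the coordinates of $W_i$ in an orthonormal basis, and average over Haar bases. We obtain

$$\int I(Z_h;Y_{i-1},Y_i)\,d\pi(h)\le I(W_i;Y_{i-1},Y_i)/K.$$

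By (7), the remainders contribute at most $C\lambda mn^{-\gamma/2}\log^4n+2qNn^{-5}$ in total. Combining the two contributions proves (8).

### C.3 A bound linear in $\lambda$

Again fix a cell, and put

$$\Lambda_i(h)=\prod_{u\le i}\ell_u(h),\qquad\bar\Lambda_i=\int\Lambda_i\,d\pi,\qquad D_i=-\mathbf E\log\bar\Lambda_i.$$

The number $D_i$ is the divergence from the null law to the mixture law of $(Y_0,\dots,Y_i)$. It increases with $i$, and $\mathrm{KL}(Q\|P_j)\le D_N$.

For every $x>0$,

$$-\log x\le-(x-1)+(x-1)^2+(-\log2x)_+. \tag{9}$$

The last term is convex in $x$. Conditional Jensen's inequality gives, for large $n$,

$$\mathbf E_i(-\log2\ell_i(h))_+\le\mathbf E(-\rho Z_h+\rho^2/2-\log2)_+\le e^{-1/(8\rho^2)}\le n^{-4}. \tag{10}$$

Since $-\log\bar\Lambda_N\le-\int\log\Lambda_N\,d\pi$, equations (9) and (10) imply

$$D_N\le a+n^{-2}. \tag{11}$$

Together with (8), this proves Proposition 2 for $\lambda>1/384$.

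### C.4 A bound quadratic in $\lambda$

Suppose $\lambda\le1/384$. Let $d\pi_i=(\Lambda_i/\bar\Lambda_i)\,d\pi$ be the posterior computed under the alternative. We first bound its divergence from the prior when the data come from the null.

Put $u_i=1/2+32vi$, so that $u_i\in[1/2,3/4]$ for $i\le N$. By the Gibbs variational formula,

$$\Psi_i(u):=u\log\int\Lambda_i^{1/u}d\pi=\max_\nu\left\{\int\log\Lambda_i\,d\nu-u\,\mathrm{KL}(\nu\|\pi)\right\}. \tag{12}$$

Let $\nu$ be the maximizer for $\Psi_{i-1}(u_i)$, namely $d\nu\propto\Lambda_{i-1}^{1/u_i}d\pi$. It is determined by $Y_0,\dots,Y_{i-1}$, and

$$\Psi_i(u_i)-\Psi_{i-1}(u_i)=u_i\log\int\ell_i^{1/u_i}d\nu.$$

For $1\le\kappa\le2$ and $x\ge0$, we have $x^\kappa\le1+\kappa(x-1)+(x-1)^2$. Hence $\mathbf E_i\ell_i^{1/u_i}\le1+\varphi_i^2$. Jensen's inequality and Lemma 5 now give

$$\begin{aligned}\mathbf E_i\Psi_i(u_i)&\le\Psi_{i-1}(u_i)+\int\varphi_i^2\,d\nu\\&\le\Psi_{i-1}(u_i)+32v\,\mathrm{KL}(\nu\|\pi)+2\int\varphi_i^2\,d\pi\\&\le\Psi_{i-1}(u_{i-1})+2\int\varphi_i^2\,d\pi.\end{aligned}$$

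The last step uses $\nu$ as a candidate in (12) at $u_{i-1}=u_i-32v$. As $\Psi_0=0$, we conclude that $\mathbf E\Psi_i(u_i)\le2a$.

Using $\pi_i$ as a candidate in (12) gives $\Psi_i(u_i)\ge\log\bar\Lambda_i+\frac14\mathrm{KL}(\pi_i\|\pi)$. With (11), this yields

$$\mathbf E\,\mathrm{KL}(\pi_i\|\pi)\le4(2a+D_i)\le12a+4n^{-2}. \tag{13}$$

Now let $\bar\ell_i=\bar\Lambda_i/\bar\Lambda_{i-1}=\int\ell_i\,d\pi_{i-1}$. Conditional Jensen's inequality, the bound $e^x-1\le x+x^2$ for $|x|\le1$, and Lemma 5 give

$$\begin{aligned}\mathbf E_i(\bar\ell_i-1)^2&\le\iint(e^{\langle h,h'\rangle}-1)\,d\pi_{i-1}(h)\,d\pi_{i-1}(h')\\&\le\Big\|\int h\,d\pi_{i-1}\Big\|^2+\iint\langle h,h'\rangle^2\,d\pi_{i-1}(h)\,d\pi_{i-1}(h')\\&\le12v\,\mathrm{KL}(\pi_{i-1}\|\pi)+2v\rho^2.\end{aligned}$$

Here we used that $h\mapsto\langle h,h'\rangle$ is $\rho$-Lipschitz and has second moment $v\rho^2$ under $\pi$.

By convexity, (10) also holds for $\bar\ell_i$. Apply (9) to $\bar\ell_i$, sum over $i$, and use (13) and $Nv\le3\lambda$. The result is

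$$D_N\le C\lambda a+Cn^{-\gamma/2}.$$

Averaging over cells and applying (8) proves Proposition 2. ∎

### C.5 From divergence to selection risk

**Lemma 2.** *Let $\Gamma_1,\dots,\Gamma_V$ be disjoint finite sets of frequencies with $\lambda|\Gamma_k|/n\le n^{-\gamma}$. Define a law $\Pi$ on columns by choosing $k$ uniformly, and then choosing a uniform vector of squared norm $\lambda|\Gamma_k|/n$ supported on $\Gamma_k$. Suppose $n\wedge(p/s)\ge C$ and*

$$(\lambda\wedge\lambda^2)\,m\le c\,\beta pV\log n,$$

*where $c,C$ depend only on $(\delta,\gamma)$. Then every $m$-bit selector has maximal risk at least $1-\delta$ over parameters whose nonzero columns lie in the support of $\Pi$.*

*Proof.* Fix $s'\in\{1,s\}$. Draw a uniform set $S'$ of size $s'-1$, fill its columns independently from $\Pi$, and draw $j$ uniformly outside $S'$. Under $\mathbb Q$, all remaining columns are zero. Under $\mathbb P$, column $j$ is also drawn from $\Pi$.

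Condition on $S'$ and its columns. Apply Proposition 2 to the at least $pV/2$ cells $\Gamma_k\times\{j'\}$ with $j'\notin S'$. By convexity and data processing, the laws of $(S',j,\hat S)$ satisfy

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\eta:=2C_\gamma c\beta+Cn^{-\gamma/2}.$$

Under $\mathbb Q$, the index $j$ is independent of $\hat S$ given $S'$. Under $\mathbb P$, it is uniform on $S=S'\cup\{j\}$ given $(S,\hat S)$.

*Testing.* Take $s'=s$ and $E=\{j\in\hat S,\ |\hat S|\le2s/\delta\}$. Then $\mathbb Q(E)\le4s/(\delta p)$. If $|\hat S|>2s/\delta$, the false discovery proportion is at least $1-\delta/2$. Otherwise, the false negative proportion is $1-\mathbb P(E\mid S,\hat S)$. The average risk is thus at least $1-\delta/2-\mathbb P(E)$. Pinsker's inequality gives

$$\mathbb P(E)\le4s/(\delta p)+\sqrt{\eta/2}\le\delta/2.$$

*Recovery with $s\le e^{4/\delta}$.* Take $s'=1$ and $E=\{\hat S=\{j\}\}$. Since $\beta$ is bounded in terms of $\delta$, the average success probability satisfies $\mathbb P(E)\le1/p+\sqrt{\eta/2}\le\delta$.

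*Recovery with $s>e^{4/\delta}$.* Take $s'=s$ and $E=\{\hat S=S'\}$. If the maximal risk were below $1-\delta$, we would have $\mathbb Q(E)>\delta$. Uniformity of $j$ on $S$ gives $\mathbb P(E)\le1/s$. Data processing then implies

$$\eta\ge\delta\log s-\log2\ge\delta\beta/2,$$

which is impossible for small $c$ and large $n$. ∎

### C.6 Conclusion

If $r^2\le c\epsilon^2(m)\wedge n^{-\gamma}$ with $c\le1/3$, there is $K$ with $r^2\le\mu_K$ for which one of the following holds:

$$\text{(i) } K=1,\ nr^2\le3cL;\qquad\text{(ii) } nr^2\le3c\sqrt{KL};\qquad\text{(iii) } nr^2\le3cK\psi(w).$$

Let $\Pi$ be uniform on the sphere of radius $r$ in the first $K$ coordinates. This sphere lies in $\mathcal E$.

In case (iii), $\lambda=nr^2/K$ satisfies $\lambda\wedge\lambda^2\le3c/w$. Lemma 2 with $V=1$ proves the theorem.

Cases (i) and (ii) correspond to the unrestricted lower bounds of Liu [2025], and we include a short argument. With $\mathbb P,\mathbb Q$ as above, the likelihood ratio of the full data has second moment

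$$\mathbf E_{\theta,\theta'\sim\Pi}\,e^{n\langle\theta,\theta'\rangle}\le\exp\left(nr^2\wedge\frac{n^2r^4}{2K}\right)\le e^{L/2},$$

by Lemma 3(c). Hence $\mathbb P(E)\le e^{L/4}\mathbb Q(E)^{1/2}$ for every event $E$. For testing, use the first event in the proof of Lemma 2. For recovery, use the second, with $s'=1$. In both cases $\mathbb P(E)\le2\delta^{-1/2}e^{-L/4}\le\delta/2$ once $p/s$ is large. ∎

## D Proofs of Theorems 3 and 4

### D.1 The upper bound

Take $x,y$ as in B.3, with a larger constant in $x$, and put $w'=w/(C'_\delta\log n)$. For each $K\in\{1,2,4,\dots\}$, define

$$\varrho_K^2=C_1\{y+\sqrt{Ky}+K\psi(w')\}/n.$$

Run Proposition 1 in parallel, with parameter $w'$, for all $K$ such that $\varrho_K\le1$. Output the union of the selected sets. These $K$ are at most $n^2$, so there are at most $4\log n$ copies. They fit in $m$ bits.

Consider an active column of smoothness $\alpha$. Choose $K$ as in B.3 with $\epsilon^2=\epsilon_\alpha^2(m/\log n)$, and round it up to a power of two. Then $\varrho_K^2\le r^2(\alpha)/2\le1$, and the first $K$ coefficients have energy at least $\varrho_K^2$. The column is therefore missed with probability at most $Ce^{-x}$.

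Since $e^{-x}s/p\le e^{-L}\le1/\log n$, the expected number of false selections is at most $4pe^{-y}\log n\le4se^{-x}$. We conclude as in B.3. ∎

### D.2 The lower bound

Write $\psi'=\psi(w/\log n)$. Consider the integers $k$ for which the equation

$$2^{k(2\alpha^{(k)}+1)}=n/\psi'$$

has a solution $\alpha^{(k)}\in[\alpha_0,\alpha_1]$. Since $n/\psi'\ge n^\gamma$, their number is $V\ge c_1\log n$, where $c_1$ depends on $(\gamma,\alpha_0,\alpha_1)$.

Use the disjoint bands $\Gamma_k=(2^{k-1},2^k]$ and take $\lambda=c_2\psi'$ with $c_2\le1$. A column on band $k$ has squared norm

$$\frac{\lambda2^{k-1}}n=\frac{c_2}2\,2^{-2k\alpha^{(k)}}=\frac{c_2}2\left(\frac{\psi'}n\right)^{\frac{2\alpha^{(k)}}{2\alpha^{(k)}+1}}.$$

It lies in the ellipsoid of smoothness $\alpha^{(k)}$, and it meets the signal condition if $c\le c_2/2$. Its squared norm is at most $n^{-\gamma'}$, where $\gamma'=2\alpha_0\gamma/(2\alpha_0+1)$. Finally,

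$$(\lambda\wedge\lambda^2)m\le c_2\beta p\log^2n\le(c_2/c_1)\,\beta pV\log n.$$

For small $c_2$, Lemma 2 applies with exponent $\gamma'$. ∎

## E Proofs of Theorems 5 and 6

### E.1 The estimator

**Screening.** Put $K=K_e\le n$ and $\ell_*=\lfloor\log_4(K\wedge(p/s))\rfloor$. Start with all columns. At stage $\ell=1,\dots,\ell_*$, sketch the first $K$ coefficients of each survivor as in B.1, using a fresh matrix and

$$d=4^\ell,\qquad T=\lfloor n2^{-\ell/2}/5\rfloor\asymp n2^{-\ell/2}.$$

Keep the $s+\lceil p4^{-\ell}\rceil$ columns with the largest $\|\tilde Z\|$. At most $6p4^{-\ell}$ columns enter stage $\ell$, so at most $6p$ counters are used. Screening takes at most half of the stream and leaves $O(s+p/K)$ columns.

Let $\theta\ne0$ be the first $K$ coefficients of a column $j$. If $j$ is dropped at stage $\ell$, then at least $p4^{-\ell}$ zero columns in the current list score at least as highly. Let $Z_0$ be the unrounded sketch of a zero column. Conditioning on the past and applying Markov's inequality bounds the probability of dropping $j$ by

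$$6\,\mathbf P(\|Z_0\|+2\ge\|Z_j\|)+12e^{-n^2/4}.$$

Given $\Phi$, put $\zeta=T\|\Phi\theta\|^2$. The event in this display implies

$$\|Z_j\|^2\le d+\zeta/2\quad\text{or}\quad(\|Z_0\|+2)^2\ge d+\zeta/2.$$

Chebyshev's inequality bounds the first probability by $(8d+16\zeta)/\zeta^2$. Markov's inequality bounds the second by $C\sqrt d/\zeta$, since $\mathbf E|(\|Z_0\|+2)^2-d|\le C\sqrt d$. Their union thus has probability at most $C\sqrt d/\zeta$, this bound being trivial when $\zeta\le\sqrt d$.

Lemma 3(b) gives $\mathbf E\zeta^{-1}\le2K/(Td\|\theta\|^2)$. Summing over the stages, we obtain

$$\|\theta\|^2\,\mathbf P(j\text{ is dropped})\lesssim\frac Kn\sum_{\ell\ge1}2^{-\ell/2}+\ell_*e^{-n^2/4}\lesssim\frac Kn. \tag{14}$$

**Estimation.** On $T=\lfloor n/2\rfloor$ fresh observations, record all $K$ leading coordinates of each survivor. This takes $O(p+sK)$ counters. Set $\tau=\sqrt K+2\sqrt{\log(ep/s)}+1$. For a survivor, let $\hat\theta_j$ be the projection of

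$$T^{-1/2}\tilde Z_j\,\mathbf 1(\|\tilde Z_j\|\ge\tau)$$

onto the unit ball. Estimate all other coefficients by zero.

The exceptional events in (4) contribute at most $4pe^{-n^2/4}\le1/n$ to the risk. Outside them, a surviving active column has error at most $T^{-1/2}(\tau+\|\xi\|+1)$ in its first $K$ coordinates, where $\xi\sim N(0,I_K)$. By Cauchy–Schwarz and Lemma 3(a), a zero column contributes at most

$$T^{-1}\mathbf E\big[(\|\xi\|+1)^2\mathbf 1(\|\xi\|\ge\tau-1)\big]\lesssim\frac Kn\cdot\frac sp.$$

Adding (14) over the active columns and the truncation bias $s\mu_{K+1}\le sK/n$ proves Theorem 5. ∎

### E.2 The gap

Under the assumptions of Theorem 6, we have $p/s\to\infty$, $sL=o(p)$ and $K_e\asymp n^{1/(2\alpha+1)}$. The unrestricted estimation rate is $sn^{-2\alpha/(2\alpha+1)}$, and $\epsilon^2(\infty)\asymp(L/n^2)^{2\alpha/(4\alpha+1)}$. All squared radii below are eventually at most $n^{-\gamma}$ for a fixed $\gamma=\gamma(\alpha)>0$.

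**Part 1.** Theorem 5 gives the upper bound. Suppose $m=o(p\log n)$, fix $A>0$, and put $r^2=An^{-2\alpha/(2\alpha+1)}$. Any $m$-bit estimator defines an $m$-bit selector $\hat S=\{j:\|\hat\theta_j\|\ge r/2\}$. On $\mathcal F_{=s}(r^2)$,

$$\|\hat\Theta-\Theta\|^2\ge\frac{r^2}4|\hat S\triangle S_f|.$$

For the testing problem, $w\to0$ and hence $r^2=o(\epsilon^2(m))$. Theorem 2 with $\delta=1/2$, together with (6), shows that the maximal estimation risk is eventually at least $sr^2/32$. Since $A$ is arbitrary, the minimax rate is not attained.

**Part 2.** By (3), $\epsilon^2(m)\lesssim\epsilon^2(\infty)$ exactly when

$$\psi(w)\lesssim(L^{2\alpha+1}/n)^{1/(4\alpha+1)}.$$

The right side tends to zero, so this is equivalent to $w\gtrsim(n/L^{2\alpha+1})^{2/(4\alpha+1)}$. Theorem 1 gives sufficiency. If $w$ is of smaller order, then $\epsilon^2(m)/\epsilon^2(\infty)\to\infty$, and Theorem 2 excludes every constant multiple of the unrestricted rate.

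**Part 3.** Here $\psi(w)\asymp\beta$, and the last term of (3) dominates. Theorems 1 and 2 give the claim. ∎

## F Technical lemmas

**Lemma 3 (Gaussian and spherical bounds).**

*(a) If $\xi\sim N(0,I_d)$, $\|b\|^2=\zeta$ and $z>0$, then*

$$\mathbf P(\|\xi\|\ge\sqrt d+\sqrt{2z})\le e^{-z},\qquad\mathbf P\big(\|b+\xi\|^2\le d+\zeta-2\sqrt{(d+2\zeta)z}\big)\le e^{-z}.$$

*(b) Let $\Phi$ consist of $d$ rows of a Haar orthogonal $K\times K$ matrix, and let $e$ be a unit vector. Then $\mathbf P(\|\Phi e\|^2<d/(2K))\le e^{-d/11}$, and this probability is zero if $d=K$. For $d\ge3$, we have $\mathbf E\|\Phi e\|^{-2}=(K-2)/(d-2)$.*

*(c) If $u$ is uniform on the unit sphere of $\mathbb R^K$, then $\mathbf Ee^{tu_1}\le e^{t^2/(2K)}$.*

Part (a) consists of Gaussian concentration and Lemma 8.1 of Birgé [2001]. The tail bound in (b) follows from Lemma 2.2 of Dasgupta and Gupta [2003], and the moment is that of a $\mathrm{Beta}(d/2,(K-d)/2)$ variable. Part (c) follows from $\mathbf Eu_1^{2k}\le(2k-1)!!/K^k$.

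**Lemma 4 (Information inequalities).** *If $W$ is a standard Gaussian vector, then $\mathbf E\|\mathbf E[W\mid Y]\|^2\le2I(W;Y)$. If $W_1,\dots,W_q$ are independent, then $\sum_jI(W_j;Y)\le I(W_1,\dots,W_q;Y)$.*

*Proof.* The variational formula for relative entropy, applied to a linear function, shows that a law with mean $b$ has divergence at least $\|b\|^2/2$ from the standard Gaussian. Apply this conditionally on $Y$. The second claim follows from the chain rule and independence. ∎

**Lemma 5 (Change of measure on a sphere).** *Let $\pi$ be uniform on the sphere of radius $\rho$ in $\mathbb R^K$, and put $v=\rho^2/K$. For every law $\nu$ on this sphere and every $b$-Lipschitz function $\varphi$,*

$$\int\varphi^2d\nu\le2\int\varphi^2d\pi+8b^2v\,\mathrm{KL}(\nu\|\pi),\qquad\Big\|\int h\,d\nu\Big\|^2\le4v\,\mathrm{KL}(\nu\|\pi).$$

*Proof.* For $K\ge2$, the sphere satisfies the logarithmic Sobolev inequality $\mathrm{Ent}_\pi(g^2)\le\frac{2\rho^2}{K-1}\int\|\nabla g\|^2d\pi$ [Mueller and Weissler, 1982]. By Otto and Villani [2000], there is then a coupling of $h\sim\nu$ and $h'\sim\pi$ with

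$$\mathbf E\|h-h'\|^2\le\frac{2\rho^2}{K-1}\mathrm{KL}(\nu\|\pi)\le4v\,\mathrm{KL}(\nu\|\pi).$$

Both claims follow, using $\varphi(h)^2\le2\varphi(h')^2+2b^2\|h-h'\|^2$ and $\mathbf Eh'=0$. For $K=1$, the first claim follows from $\nu\le2\pi$ and the second from Pinsker's inequality. ∎
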